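# One Irreversible Rollout Can Learn Whom to Treat on an Unknown Network, at a Sharp Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments are often run to decide who should receive a treatment. Under interference of order $\beta$, a staggered rollout is known to reveal the effect of treating everyone, even when the network is unknown. We show that a single rollout can also evaluate every rule that targets treatment across $K$ strata, and we determine what this costs. For $n$ individuals, budget $p$ and degree parameter $d$, the minimax regret is of order
$$\sqrt{d\,K^{\beta^2-\beta+1}\big/\big(n\,p^{2\beta-1}\big)}$$
when $K$ is large and $n$ exceeds an explicit polynomial threshold. A fixed multiscale schedule attains this rate from population averages alone. No adaptive rollout improves on it, even with noiseless individual outcomes. If treatment can be withdrawn, the power of $K$ drops to one. We also show that every class of finite VC dimension is learnable at a polynomial rate, but that the classical root-$n$ regret is unattainable for linear eligibility rules. Both sides of the sharp rate come from measuring how well a monotone curve can determine a multivariate polynomial.

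## 1 Introduction

The theory of treatment choice usually assumes that a person's outcome depends only on their own treatment. Under that assumption, an experiment on $n$ people selects a rule from a class of VC dimension $V$ with regret $O(\sqrt{V/n})$. Many targeting decisions matter because the assumption fails. Vaccinating one age group protects another. A collaboration tool may help engineers only if designers have it too. The best set of groups to treat then depends on a network that the experimenter seldom observes.

Cortez, Eichhorn and Yu [2] showed that a *staggered rollout* can substitute for this network. If outcomes involve interactions among at most $\beta$ treatments, the expected average outcome is a degree-$\beta$ polynomial in the treatment probability. Measurements taken as that probability rises can be extrapolated to the total treatment effect (TTE). Their design never withdraws treatment, which is essential for vaccines or information campaigns.

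The TTE compares two options: treating everyone and treating no one. We ask whether such an experiment can also tell us whom to treat. Irreversibility is the obstacle. The candidate rules fill a high-dimensional cube, while a rollout visits one increasing path through it.

**Related Work.** Manski [11] studied minimax-regret treatment choice across strata, and Kitagawa and Tetenov [10] established the $\sqrt{V/n}$ rate without interference. Viviano [16] obtains root-$n$ regret under bounded-degree interference when the participants' neighbors are observed. Zhang and Imai [20] use independent clusters. Viviano and Rudder [17] allow an unknown network, but need several comparable clusters and use concavity conditions for their regret guarantees.

Another approach learns under unknown interference by assigning treatment afresh in each round [6, 18]. This requires reversible treatment. Recent minimax theories for network experiments [8, 9] address a prespecified causal contrast on a given graph.

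Closest to this paper are the graph agnostic estimators of Yu, Airoldi, Borgs and Chayes [19] for $\beta=1$, and of [2] for general $\beta$. Cortez-Rodriguez, Eichhorn and Yu [3] add a clustering stage and sharpen the budget dependence of the variance bound to $p^{-(2\beta-1)}$. These are upper bounds for the TTE, obtained by extrapolating in one variable.

**Contributions.** We construct a rollout that estimates the effects of all stratified rules at once, without bias or network knowledge. We prove that its regret is minimax optimal in $n,p,d$ and $K$ jointly, among all adaptive rollouts and all decision rules. For general policy classes, we show that the worst-case regret is $n^{-\Theta(1/V)}$ for fixed $\beta\ge2$. To our knowledge, these are the first minimax rates for targeting from an irreversible experiment with nonlinear interference on an unknown network.

## 2 Setup

Individual $i\in[n]$ has an unknown in-neighborhood $\mathcal N_i$ and potential outcomes $Y_i:\{0,1\}^n\to\mathbb R$. We use the outcome model of [2], with $\beta$ known.

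**Assumption 1 (Low-Order Interference).** For some coefficients $c_{i,S}$,
$$Y_i(z)=\sum_{S\subseteq\mathcal N_i,\ |S|\le\beta}c_{i,S}\prod_{j\in S}z_j .$$

The influence of individual $j$ is $L_j=\sum_i\sum_{S\ni j}|c_{i,S}|$.

**Assumption 2 (Bounded Effects).** We have $\sum_S|c_{i,S}|\le1$ for all $i$, and $\frac1n\sum_jL_j^2\le\beta d$ for a positive integer $d$.

The first condition implies the second on any network with out-degrees at most $d$, because then $L_j\le d$ and $\sum_jL_j\le\beta n$. Let $\mathcal M$ be the class of models satisfying both assumptions.

A *policy* $q\in[0,1]^n$ treats each $j$ independently with probability $q_j$. Its effect is
$$\mathrm{TE}(q)=\frac1n\sum_i\sum_{S\ne\emptyset}c_{i,S}\prod_{j\in S}q_j,$$
so $\mathrm{TE}(\mathbf 1)$ is the TTE. The *regret* of a choice $\hat q$ from a class $\mathcal Q$ is $\mathrm{Reg}=\max_{q\in\mathcal Q}\mathrm{TE}(q)-\mathrm{TE}(\hat q)$.

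Our main class comes from a known partition of the population into $K$ strata. A rule $x\in[0,1]^K$ treats members of stratum $k$ with probability $x_k$. Its effect $F(x)$ is a polynomial of degree at most $\beta$ with $F(0)=0$. Interference may cross strata freely. We write $\|\cdot\|_{\sup}$ for the supremum norm on $[0,1]^K$.

**Randomized Experiment Design.** A *rollout with budget $p\in(0,1]$* is a sequence $\mathbf 0=z^0\le z^1\le\dots\le z^T$ with $\mathbb E\sum_jz^T_j\le pn$ under every model in $\mathcal M$. The experimenter may choose any finite $T$. Each stage may be randomized and may depend on all earlier observations.

**Assumption 3 (Observations).** At stage $t$ we observe $Y_i(z^t)+\varepsilon_{i,t}$ for every $i$, with independent $N(0,\sigma^2)$ errors. The case $\sigma=0$ is allowed.

Our upper bounds use *Bernoulli rollouts*. These fix policies $\mathbf 0=q^0\le\dots\le q^T\le p\mathbf 1$, draw independent $u_j\sim U[0,1]$, and set $z_j^t=\mathbb I(u_j\le q_j^t)$.

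Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\beta$.

## 3 Graph Agnostic Policy Evaluation under Staggered Rollout Design

A uniform rollout sees $F$ only on the diagonal of the cube. To recover an interaction among $\beta$ strata we would like to take a mixed finite difference, but the corners of an axis-parallel box do not lie on an increasing path. We therefore tilt each direction slightly toward the diagonal and give the sides very different lengths. The corners then become totally ordered.

Let $a_k=e_k+\mathbf 1/K$. The linear forms $\ell_k(x)=x_k-\frac1{2K}\sum_ix_i$ satisfy $\ell_k(a_j)=\mathbb I(j=k)$. Let $h_l=\frac p4(4K)^{-(l-1)}$.

**Definition (Odometer Rollout).** Index the stages by $(i_1,\dots,i_\beta)\in\{0,\dots,K\}^\beta$ in lexicographic order. The odometer rollout is the Bernoulli rollout with stratum probabilities
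$$x(i_1,\dots,i_\beta)=\sum_{l=1}^\beta h_l\sum_{k=1}^{i_l}a_k .$$

For a sequence $f$ indexed by the stages and $\mathbf k\in[K]^m$, define
$$\Delta_{\mathbf k}f=\sum_{\epsilon\in\{0,1\}^m}(-1)^{|\epsilon|}f(0,\dots,0,k_1-\epsilon_1,\dots,k_m-\epsilon_m).$$
We identify a polynomial with its sequence of values along the rollout. Put $H_m=\prod_{l>\beta-m}h_l$, and define recursively for $m=\beta,\dots,1$
$$\hat P_m(x)=\frac1{m!\,H_m}\sum_{\mathbf k\in[K]^m}\Delta_{\mathbf k}\Big(f-\sum_{m'>m}\hat P_{m'}\Big)\prod_{l=1}^m\ell_{k_l}(x),\qquad \mathcal If=\sum_{m=1}^\beta\hat P_m. \tag{1}$$
Our estimator $\hat F$ applies $\mathcal I$ to the sequence of observed population averages. Our chosen rule maximizes $\hat F$.

### 3.1 Theoretical Results and Discussion

Define
$$\rho=\sqrt{\frac{d\,K^{\beta^2-\beta+1}}{n\,p^{2\beta-1}}}.$$

**Theorem 1.** *For any $\beta\ge1$ and any $K$ strata, the odometer rollout is monotone and has budget $p$. Under every model in $\mathcal M$, the estimator $\hat F(x)$ is unbiased for all $x$, and*
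$$\mathbb E\|\hat F-F\|_{\sup}^2\le C\rho^2\Big(1+\frac{\sigma^2K^\beta}{pd}\Big).$$

**Theorem 2.** *For each $\beta\ge2$ there is $C_0$ such that the following holds. Suppose there are $K\ge C_0$ strata of equal size, and $n\ge C_0\,d\,K^{\beta^2+1}p^{-(2\beta-1)}$. Then for every $\sigma\ge0$, every rollout with budget $p$ and every decision rule,*
$$\sup_{\mathcal M}\mathbb E\,\mathrm{Reg}\ge c\rho .$$

Maximizing an estimate gives regret at most twice its uniform error. Repeating each stage and averaging makes the noise term in Theorem 1 negligible. The two theorems therefore match.

**Corollary 3.** *Under the conditions of Theorem 2, with infima over all rollouts and all decision rules or estimators,*
$$\inf\sup_{\mathcal M}\mathbb E\,\mathrm{Reg}\ \asymp\ \inf\sup_{\mathcal M}\mathbb E\|\hat F-F\|_{\sup}\ \asymp\ \rho .$$

We next turn to policies that are not defined by a fixed set of strata.

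**Theorem 4.** *Let $\sigma=0$.*

*(a) For every $\mathcal Q\subseteq\{0,1\}^n$ of VC dimension at most $V$, where $V\ge1$, some Bernoulli rollout with budget $p$ and some estimator satisfy*
$$\sup_{\mathcal M}\mathbb E\max_{q\in\mathcal Q}\big|\widehat{\mathrm{TE}}(q)-\mathrm{TE}(q)\big|\le C\sqrt d\,\big(np^{2\beta-1}\big)^{-1/(4\beta V+2)}.$$

*(b) Let $\beta\ge2$, $m\ge5$ and $n=b^m$. Let the covariates $X_j$ enumerate $\{0,\dots,b-1\}^m$. Let $\mathcal Q$ consist of the linear threshold rules in $X_j$, so that $V\le m+1$. For all $b$ large enough in terms of $m$, every rollout and decision rule satisfy*
$$\sup_{\mathcal M}\mathbb E\,\mathrm{Reg}\ge c\,m^{-2}n^{-2/m},$$
*even when $p=1$.*

Theorems 1, 2 and 4 are proved in Appendices A, B and C.

**Discussion.** For $\beta=1,2,3,4$, the power of $K$ in $\rho^2$ is $1,3,7,13$. One power is the usual cost of choosing among $2^K$ rules. The rest is the square of
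$$K^{\binom\beta2}=1\cdot K\cdot K^2\cdots K^{\beta-1}.$$
Each further order of interaction requires a sweep through the strata that is $K$ times faster than the previous one. Since the path cannot turn back, that sweep must also be $K$ times smaller. Theorem 2 shows that no design avoids this product.

Irreversibility is the cause. Suppose treatment could be withdrawn, with the same limit on the number of people ever treated. Then any finite class could be evaluated with error $O\big(\sqrt{d\log(2|\mathcal Q|)/(np^{2\beta-1})}\big)$, as Appendix A shows. This is $O(\sqrt{K/n})$ for the $2^K$ deterministic stratified rules and $O(\sqrt{V\log n/n})$ for VC classes, at fixed $d$ and $p$.

In practice, the strata should be few and chosen before the rollout begins. With third-order interactions, doubling their number multiplies $\rho^2$ by $128$.

## 4 Conclusion

One irreversible rollout can support targeting without network knowledge, and the odometer rollout does so at the optimal rate for stratified rules. Several questions remain. We have not optimized the dependence of the constants on $\beta$, and the constant $C_0$ in our proof is large. The lower bound does not cover smaller populations or quantify the extra cost of having few noisy measurements. For VC classes, Theorem 4 determines the exponent only up to a factor depending on $\beta$.

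## A Error Calculations

For a sequence, let $\mathrm{TV}(f)=\sum_t|f_t-f_{t-1}|$. For a polynomial, let $\|P\|_1$ be the sum of the absolute values of its coefficients.

**Lemma 5.** *Let $r\ge2$, and let $\Phi(u_1,\dots,u_n)\in\mathbb R^M$ be a function of independent uniform variables. Suppose that replacing $u_j$ by $u_j'$ moves $\Phi$ by at most $(\Lambda L_j/n)\,\mathbb I(\min(u_j,u'_j)\le p)$ in the $\ell_r$ norm. Then*
$$\mathbb E\|\Phi-\mathbb E\Phi\|_r^2\le 2(r-1)p\Lambda^2\beta d/n .$$

*Proof.* By Jensen's inequality, the Doob martingale differences of $\Phi$ satisfy $\mathbb E\|\Phi_j-\Phi_{j-1}\|_r^2\le2p\Lambda^2L_j^2/n^2$. The function $\varphi=\|\cdot\|_r^2$ obeys $\varphi(x+y)\le\varphi(x)+\langle\nabla\varphi(x),y\rangle+(r-1)\varphi(y)$ [4]. Apply this at each martingale step. The linear terms have mean zero, and Assumption 2 bounds the remaining sum. ∎

In a Bernoulli rollout, let $f_t=\frac1n\sum_iY_i(z^t)$. Each monomial is a nondecreasing binary sequence in $t$. So if replacing $u_j$ by $u'_j$ turns $f$ into $f'$, then
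$$\mathrm{TV}(f-f')\le(2L_j/n)\,\mathbb I(\min(u_j,u_j')\le p).\tag{2}$$

**Lemma 6.** *The odometer path is increasing and lies in $[0,p]^K$. The linear map $\mathcal I$ satisfies $\mathcal IP=P-P(0)$ whenever $\deg P\le\beta$. For every sequence $f$,*
$$\|\mathcal If\|_1\le\Lambda\,\mathrm{TV}(f),\qquad \Lambda=Cp^{-\beta}K^{\binom\beta2}.$$

*Proof.* Since $\sum_ka_k=2\cdot\mathbf 1$, every coordinate is at most $2\sum_lh_l<p$. Each step raises some digit $l$ and resets the later digits from $K$ to $0$. It therefore raises every coordinate by at least $h_l/K-2\sum_{l'>l}h_{l'}\ge h_l/(3K)$.

For a polynomial $P$, the quantity $\Delta_{\mathbf k}P/H_m$ is the average of $\nabla^mP(x)[a_{k_1},\dots,a_{k_m}]$ over a parallelepiped in $[0,1]^K$. It vanishes if $\deg P<m$. If $P_m$ is homogeneous of degree $m$, then $\nabla^mP_m$ is constant and $P_m(x)=\nabla^mP_m[x,\dots,x]/m!$. Substituting $x=\sum_k\ell_k(x)a_k$ shows, by downward induction, that (1) recovers each homogeneous part of $P$.

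Each $\Delta_{\mathbf k}f$ is a signed sum of one-step increments of $f$, taken in the last digit. Each increment occurs for at most $2^{m-1}$ values of $\mathbf k$. Hence $\sum_{\mathbf k}|\Delta_{\mathbf k}f|\le2^{m-1}\mathrm{TV}(f)$.

Let $P^+$ be $P$ with its coefficients replaced by their absolute values. Because $a_k\ge0$,
$$\frac1{H_m}\sum_{\mathbf k}|\Delta_{\mathbf k}P|\le\nabla^mP^+(\mathbf 1)[2\cdot\mathbf 1,\dots,2\cdot\mathbf 1]\le(2\beta)^m\|P\|_1 .$$
The norm $\|\cdot\|_1$ is submultiplicative and $\|\ell_k\|_1\le3/2$. So (1) gives
$$\|\hat P_m\|_1\le C\Big(\mathrm{TV}(f)/H_m+\sum_{m'>m}\|\hat P_{m'}\|_1\Big).$$
The result follows by downward induction, since $H_m\ge H_\beta=(p/4)^\beta(4K)^{-\binom\beta2}$. ∎

*Proof of Theorem 1.* The expected observed average at stage $t$ is $F(x^t)$ plus a constant. Lemma 6 thus gives unbiasedness, monotonicity and the budget.

Consider the functionals $P\mapsto\nabla^mP_m[y_1,\dots,y_m]/m!$, for $m\in[\beta]$ and $y_l\in\{0,1\}^K$. There are $M\le2^{\beta K+1}$ of them, each bounded by $\|P\|_1$. If $P(0)=0$, multilinearity shows that $\|P\|_{\sup}$ is at most $\beta$ times their largest absolute value.

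Let $\Phi$ list these functionals of $\mathcal If$, and take $r=\beta K+1$. Then $\|\cdot\|_\infty\le\|\cdot\|_r\le2\|\cdot\|_\infty$ on $\mathbb R^M$. By (2) and Lemmas 5 and 6,
$$\mathbb E\|\mathcal If-F\|_{\sup}^2\le CKp\Lambda^2d/n\le C\rho^2 .$$

A unit coordinate sequence has total variation at most $2$. The noise therefore adds to each functional a centered Gaussian of variance at most $4\Lambda^2(K+1)^\beta\sigma^2/n$. The expected squared maximum of these Gaussians is at most $C\log(2M)\le CK$ times that variance, which gives the second term. ∎

**The reversible benchmark.** Let $\sigma=0$. For each $q\in\mathcal Q$, measure at the policies $(tp/\beta)q$ for $t=0,\dots,\beta$, and extrapolate as in [2]. Use the same $u_j$ for all $q$, withdrawing treatment in between. Only individuals with $u_j\le p$ are ever treated, and the Lagrange weights are $O(p^{-\beta})$. Lemma 5 with $r=2+\log_2|\mathcal Q|$ gives the bound quoted in Section 3.1.

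## B The Lower Bound for Stratified Rules

We hide a good rule as a rank-one spike in a Gaussian tensor of interactions, as in tensor PCA [12]. A rollout can measure only a small fraction of this tensor accurately. Adaptive measurements could still amplify weak evidence about the spike, as power iteration does. We prevent this by drawing the spike from a low-rate code, which we enforce through known quadratic interactions.

### B.1 Three Lemmas

Write $D=k^\beta$ and identify $\mathbb R^D$ with $(\mathbb R^k)^{\otimes\beta}$. The first lemma is the counterpart of Lemma 6 for arbitrary paths.

**Lemma 7.** *Let $\zeta=(\zeta^1,\dots,\zeta^\beta):[0,R]\to(\mathbb R^k)^\beta$ be continuous and piecewise linear, with $\zeta(0)=0$ and $\|\dot\zeta\|_1\le1$. For every $\delta>0$ there is a subspace $W$ with $\dim W\le2^\beta\delta D$ such that every tensor*
$$\zeta^1(u)\otimes\dots\otimes\zeta^{l-1}(u)\otimes e_b\otimes\zeta^{l+1}(u)\otimes\dots\otimes\zeta^\beta(u)$$
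*lies within Euclidean distance $(R/\delta)^{\beta-1}k^{-\binom\beta2}$ of $W$.*

*Proof.* A *level-$m$ curve* is a tensor product with $\zeta^l(u)$ in $m$ of the positions $l$ and fixed coordinate vectors in the others. There are $\binom\beta mk^{\beta-m}$ such curves. For $1\le m<\beta$, evaluate each at the positive multiples of $\omega_m=R/(\delta k^m)$ in $[0,R]$. Let $W$ be the span of all these values. Its dimension is at most $\sum_m\binom\beta m\delta k^\beta\le2^\beta\delta D$.

Let $\epsilon_m$ be the largest distance from a level-$m$ curve to $W$. Then $\epsilon_0\le1$. For $m\ge1$, a level-$m$ curve lies in $W$ at each of its grid points, including $0$. Its derivative is a combination of level-$(m-1)$ curves whose coefficients have absolute sum at most $1$. Integrating from the preceding grid point gives $\epsilon_m\le\omega_m\epsilon_{m-1}$. Hence $\epsilon_{\beta-1}\le\omega_1\cdots\omega_{\beta-1}$, as claimed. ∎

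Fix a smooth $\psi:\mathbb R\to[\frac18,\frac78]$ with bounded first and second derivatives, such that $\psi(u)+\psi(-u)=1$ and $\psi(u)=(1+u)/2$ for $|u|\le\frac12$. Put $c_0=\sup|(\log\psi)''|$.

A *sign experiment* with parameter $\theta\in\mathbb R^D$ makes a bounded number of queries $\phi_i$ with $\|\phi_i\|_1\le1$. It receives the answer $\xi_i\in\{\pm1\}$ with probability $\psi(\xi_i\langle\theta,\phi_i\rangle)$. Queries and stopping may depend on earlier answers and on randomness independent of $\theta$. Given $\tau>0$, set
$$J=\sum_i\phi_i\phi_i^\top,\qquad G=I-(I+c_0\tau^2J)^{-1}.$$
Then $0\preceq G\preceq I$ and $G\preceq c_0\tau^2J$. Moreover, $G$ increases in the semidefinite order with each query.

**Lemma 8.** *Let $P_b$ be the law of the transcript when $\theta\sim N(b,\tau^2I)$. Then*
$$\mathrm{KL}(P_b\|P_0)\le\mathbb E_b[b^\top Gb]/(2\tau^2).$$

*Proof.* Under $P_b$, write $\theta=b+\vartheta$. Let $e^{-\Psi}$ be the posterior density of $\vartheta$, and let $\mathbb E_*$ denote posterior expectation. The likelihood is proportional to $\prod_i\psi(\xi_i\langle\theta,\phi_i\rangle)$, so $\nabla^2\Psi\preceq A:=\tau^{-2}I+c_0J$. Also $\mathbb E_*\nabla\Psi=0$.

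For any $y$ and $h$, a change of variables and Jensen's inequality give
$$\log\mathbb E_*e^{\langle y,\vartheta\rangle}=\log\mathbb E_*e^{\langle y,\vartheta+h\rangle-\Psi(\vartheta+h)+\Psi(\vartheta)}\ge\langle y,\mathbb E_*\vartheta+h\rangle-\tfrac12h^\top Ah .$$
Take $y=-b/\tau^2$ and $h=A^{-1}y$. Since $dP_0/dP_b=e^{-\|b\|_2^2/(2\tau^2)}\,\mathbb E_*e^{\langle y,\vartheta\rangle}$, we obtain
$$\log\frac{dP_b}{dP_0}\le\frac{b^\top Gb}{2\tau^2}-\langle y,\mathbb E_*\vartheta\rangle .$$
The last term has mean zero under $P_b$. ∎

The next lemma uses sparse random parities, following Gallager [5].

**Lemma 9.** *For each $t\in(0,1)$ there are constants $w,c_t,C_t>0$ such that, for all large $k$, there exist an integer $s\in[c_tk,k]$ and sets $\Gamma_1,\dots,\Gamma_k\subseteq[s]$ of size at most $w$ with the following properties.*

*(i) $\sum_{i\le s}|\{b:i\in\Gamma_b\}|^2\le C_tk$.*

*(ii) Let $y$ be uniform on $\{0,1\}^s$, and put $v_b=2\big(\sum_{i\in\Gamma_b}y_i\bmod2\big)-1$. The $v_b$ are pairwise independent uniform signs, and for every $0\preceq B\preceq I$,*
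$$\Pr(v^\top Bv>\operatorname{tr}B+tk)\le2^{-s/32}.$$

*Proof.* Take an integer $w\ge10$, and set $r=2\lceil3k2^{-w}\rceil$ and $s=8rw$. For $k\ge2^w$ we have $6k2^{-w}\le r\le8k2^{-w}$ and $s\le k$. For each $b$, draw $w$ independent uniform elements of $[s]$. Let $\Gamma_b$ contain those drawn an odd number of times.

If the indicator vectors of $m$ given sets sum to zero modulo $2$, their $mw$ draws can be matched in equal pairs. This has probability at most $(mw/s)^{mw/2}$. So the probability of a dependency among at most $2r$ sets is at most
$$\sum_{m=1}^{2r}\Big[\frac{ek}m\Big(\frac m{8r}\Big)^{w/2}\Big]^m\le\sum_{m\ge1}\Big(\frac{ek2^{-w}}{2r}\Big)^m\le\frac13 .$$
The sum in (i) has mean at most $kw+(kw)^2/s$. By Markov's inequality, some choice of sets satisfies (i) and has no such dependency. For that choice, the $v_b$ are $2r$-wise independent uniform signs.

For fully independent signs, the Hanson–Wright inequality [13] bounds the $L^r$ norm of $v^\top Bv-\operatorname{tr}B$ by an absolute constant times $\sqrt r\|B\|_F+r\|B\|\le2\sqrt{rk}$. Since $r$ is even, the $r$th moment is unchanged under $2r$-wise independence. The probability in (ii) is therefore at most $(C\sqrt{r/k}/t)^r$. For $w$ large in terms of $t$, this is at most $2^{-wr/4}=2^{-s/32}$. ∎

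### B.2 Proof of Theorem 2

Set
$$\gamma=3^{-\beta}/4,\qquad\eta=10^{-4}\gamma^2/\beta,\qquad t=\eta/(2\beta).$$
Take $w$ from Lemma 9, and apply that lemma with $k=\lfloor K/(\beta(w+2))\rfloor$. Thus $s\asymp k\asymp K$. Put
$$N=\Big\lfloor\frac n{2d}\Big\rfloor,\qquad\tau^2=\frac{c_1k^{\beta^2}}{Np^{2\beta-1}},\qquad\lambda=\frac{2\tau}\gamma\sqrt{\frac{\beta s}D}\asymp\rho .$$
The constant $c_1$ is chosen in Step 3, and $C_0$ is chosen last.

**Step 1: a random model.** For each $l\in[\beta]$, reserve $k$ *signal* strata, $s$ *seed* strata and $wk$ *carry* strata. Denote the corresponding coordinates of a rule $x$ by $x^l_b$, $y_i^l$ and $o^l_{b,i}$. For binary rules define
$$\mathrm{Pen}(x)=\sum_{l,b}\Big(\sum_{i\in\Gamma_b}y^l_i-x^l_b-2\sum_{i\le w}o^l_{b,i}\Big)^2 .$$
Call a vector of parities $(\sum_{i\in\Gamma_b}y_i\bmod 2)_b$ a *codeword*. If $\mathrm{Pen}(x)=0$, every $x^l$ is a codeword. Conversely, any $\beta$ codewords extend to a rule with zero penalty. A nonzero penalty is at least $1$.

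Number the members of each stratum, and let $a>0$ be a small constant. Give the $j$th member of signal stratum $(l,b)$ an outcome equal to $-a$ times the $(l,b)$ square above, evaluated at the treatments of the $j$th members of the strata involved. These outcomes are known functions of $z$. They contribute $-a\,\mathrm{Pen}(x)/K$ to $F(x)$ at binary $x$.

Draw $v^1,\dots,v^\beta$ independently as in Lemma 9, and independently draw $g\sim N(0,I_D)$. Let
$$v=v^1\otimes\dots\otimes v^\beta,\qquad\theta=\lambda v+\tau g .$$
The condition on $n$ gives $\tau^2\le C/(C_0K)$ and $\lambda^2\le C/(C_0K^2)$. Hence $\|\theta\|_\infty\le\frac12$ with probability at least $0.99$. We define the rest of the model on this event.

Let $U_l$ be the union of the signal strata with index $l$, and let $\nu=|U_l|=kn/K$. Draw $N$ independent signed sets $(S_e,\xi_e)$, each of one of $\beta+1$ equally likely types:

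- For type $l\in[\beta]$, $S_e$ is a uniform singleton in $U_l$, and $\xi_e$ is a uniform sign.
- For type $0$, $S_e$ contains one uniform member of each $U_l$. If these lie in strata $b_1,\dots,b_\beta$, then $\xi_e$ has mean $\theta_{b_1\dots b_\beta}$.

At least $n/2$ individuals lie outside the signal strata. Fix $N$ disjoint groups of $d$ of them, and give each member of group $e$ the outcome $a\xi_e\prod_{j\in S_e}z_j$. All remaining outcomes are zero.

The number of sets containing a given individual is binomial with mean $O(1/d)$. Together with Lemma 9(i), this gives $\mathbb E\frac1n\sum_jL_j^2\le Ca^2d$. For small $a$, the model therefore lies in $\mathcal M$ with probability at least $0.99$.

Each monomial involves at most one member of each stratum, so $F$ is multilinear. Independent rounding then preserves expected regret, and we may assume the chosen rule $\hat x$ is binary.

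**Step 2: what a rollout reveals.** Refine the rollout so that individuals are treated one at a time. Reveal $(e,\xi_e)$ as soon as $S_e$ is fully treated. These data determine all noiseless outcomes, and the noise can be simulated.

For a treated set $A$, let $\kappa(A)=\Pr(S_e\subseteq A)$. This does not depend on $\theta$, and $\kappa(A)\le|A|/\nu$. Given $\theta$ and the experimenter's randomness, each possible history is an intersection of separate conditions on the $N$ signed sets. So, given the history, the unfinished sets are independent, each conditioned only on $S_e\not\subseteq A$. When $A$ grows to $A'$, each finishes with probability
$$\frac{\kappa(A')-\kappa(A)}{1-\kappa(A)}.\tag{3}$$

Let $\zeta^l\in[0,1]^k$ list the treated fractions of the signal strata in $U_l$. Suppose the newly treated individual is in signal stratum $(l,b)$. The newly covered singleton and the newly covered sets of type $0$ have probabilities in the ratio $1:\prod_{l'\ne l}(\|\zeta^{l'}\|_1/k)$. The signs revealed at this step are therefore independent with mean $\langle\theta,\phi\rangle$, where
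$$\phi=\frac{k^{-(\beta-1)}}{1+\prod_{l'\ne l}(\|\zeta^{l'}\|_1/k)}\ \zeta^1\otimes\dots\otimes\zeta^{l-1}\otimes e_b\otimes\zeta^{l+1}\otimes\dots\otimes\zeta^\beta,\qquad\|\phi\|_1\le1.\tag{4}$$

Put $\bar\kappa=100pn/\nu=O(p)$. Abort the rollout, with output $\hat x=0$, before it treats more than $100pn$ individuals or reveals more than $200N\bar\kappa$ signs.

The first kind of abort has probability at most $0.01$ under any model in $\mathcal M$. The expected number of signs revealed within the first limit is at most $2N\bar\kappa$. This follows by summing (3) if $\bar\kappa\le\frac12$, and is trivial otherwise. So the second kind also has probability at most $0.01$.

Drawing the signs with the link $\psi$ defines a sign experiment for every $\theta\in\mathbb R^D$. It has the same law as the capped rollout whenever $\|\theta\|_\infty\le\frac12$. Steps 3 and 4 concern this sign experiment.

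**Step 3: most directions stay unmeasured.** The path $\zeta$ has $\ell_1$ length at most $R=100pK$. Interpolate it linearly, and apply Lemma 7 with $\delta=2^{-\beta-2}\eta$. There are $O(pN)$ queries. By (4), each lies within $O(p^{\beta-1}k^{-\binom\beta2})$ of $W$.

Split the trace of $G$ over $W$ and $W^\perp$, using $G\preceq I$ on the first and $G\preceq c_0\tau^2J$ on the second. For small $c_1$, every transcript satisfies
$$\operatorname{tr}G\le\frac{\eta D}4+C\tau^2Np^{2\beta-1}k^{-\beta(\beta-1)}=\Big(\frac\eta4+Cc_1\Big)D\le\frac{\eta D}2 .\tag{5}$$

**Step 4: the spike stays hidden.** Define the event
$$\mathcal E=\{v^\top Gv>\eta D\}\cup\{|\langle v^1,\hat x^1\rangle|>\gamma k\}.$$

First consider the null law, under which $\theta=\tau g$ and the transcript is independent of $v$. Fix the transcript and expose the factors of $v$ one at a time, as in [15]. Let
$$Z_l=\mathbb E[v^\top Gv\mid v^1,\dots,v^l]/D .$$
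By (5), $Z_0\le\eta/2$. We can write $Z_l=(v^l)^\top B_lv^l/k$, where $B_l$ depends only on the earlier factors, $0\preceq B_l\preceq I$, and $\operatorname{tr}B_l=kZ_{l-1}$. Lemma 9 gives $\Pr(Z_l>Z_{l-1}+t)\le2^{-s/32}$. Hence the first part of $\mathcal E$ has probability at most $\beta2^{-s/32}$.

For the second part, apply Lemma 9 with $B=\hat x^1(\hat x^1)^\top/k$, noting that $\gamma^2k\ge1+tk$ for large $k$. Altogether, for large $K$,
$$\Pr\nolimits_{\rm null}(\mathcal E)\le(\beta+1)2^{-s/32}\le e^{-s/50}.$$

We transfer this bound to the spiked law by truncation, in the spirit of [14]. For each $v$, stop the experiment just before any query that would make $v^\top Gv>\eta D$. Since $G$ increases, $\mathcal E$ is determined by $v$ and this stopped transcript, including the fact of stopping.

Apply Lemma 8 to the stopped experiment for each $v$, and average. The divergence from the spiked to the null joint law of $v$ and the stopped transcript is at most
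$$\frac{\lambda^2\eta D}{2\tau^2}=\frac{2\beta s\eta}{\gamma^2}=\frac s{5000}.$$
Data processing gives $P(\mathcal E)\log(1/Q(\mathcal E))\le\mathrm{KL}(P\|Q)+\log2$ for any two laws $P,Q$. Under the spiked law, therefore, $\Pr(\mathcal E)\le0.02$ for large $K$.

**Step 5: regret.** Let $\mu=adN/(n(\beta+1))\asymp1$. For binary $x$,
$$F(x)=-\frac aK\mathrm{Pen}(x)+\mu\lambda\prod_{l}\frac{\langle v^l,x^l\rangle}k+\mu\,\mathrm{Bg}(x)+\mathrm{Err}(x).$$
Here $\mathrm{Bg}(x)=\tau\langle g,x^1\otimes\dots\otimes x^\beta\rangle/D$, and $\mathrm{Err}$ is the centered sampling error of the $N$ signed sets. Each of the following holds with probability at least $0.99$.

- $|\mathrm{Bg}(x)|\le2\tau\sqrt{\beta s/D}=\gamma\lambda$ whenever $\mathrm{Pen}(x)=0$. This is a Gaussian union bound over at most $2^{\beta s}$ tuples of codewords.
- $|\mathrm{Bg}(x)|\le2\tau\sqrt{\beta k/D}\le C\lambda$ for all binary $x$, by the same argument.
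- $|\mathrm{Err}(x)|\le C\sqrt{K/N}\le\mu\gamma\lambda/4$ for all binary $x$. This uses Hoeffding's inequality, a union bound and $N\lambda^2\ge cK^3$.
- Every $v^l$ has at least $k/3$ positive entries, by Chebyshev's inequality.

With probability at least $0.9$, all four hold, the model is defined and lies in $\mathcal M$, no abort occurs, and $\mathcal E$ fails. We work on this event.

Let $x^*$ be a zero-penalty rule with signal coordinates $(\mathbf 1+v^l)/2$. Its spike term is at least $3^{-\beta}\mu\lambda=4\gamma\mu\lambda$. Hence
$$F(x^*)\ge\big(4-1-\tfrac14\big)\gamma\mu\lambda .$$

Since $\mathcal E$ fails, the spike term of $\hat x$ is at most $\gamma\mu\lambda$. If $\mathrm{Pen}(\hat x)=0$, it follows that
$$F(\hat x)\le\big(1+1+\tfrac14\big)\gamma\mu\lambda .$$
Otherwise $F(\hat x)\le-a/K+C\lambda\le0$, because $\lambda\le C/(\sqrt{C_0}K)$.

In both cases the regret is at least $\gamma\mu\lambda/2\ge c\rho$. Regret is nonnegative, so some model in $\mathcal M$ has expected regret at least $0.9\,c\rho$. ∎

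## C General Policy Classes

*Proof of Theorem 4(a).* We first evaluate $M$ binary policies $q_0,\dots,q_{M-1}$. Divide the budget into $M$ windows. In window $i$, run the odometer with two strata and budget $p/M$ through the policies
$$(ip/M)\mathbf 1+x_1q_i+x_2(\mathbf 1-q_i).$$
The concatenated rollout is monotone and has budget $p$.

Let $P_i(x_1,x_2)$ be the effect of the displayed policy. It is a polynomial of degree at most $\beta$, and
$$\mathrm{TE}(q_i)=P_i(1-ip/M,\,-ip/M)-P_i(-ip/M,\,-ip/M).$$
Both arguments lie in $[-1,1]^2$. Lemma 6 therefore gives an unbiased linear estimator of $\mathrm{TE}(q_i)$, bounded by $C(M/p)^\beta$ times the total variation of the data in window $i$.

The windows are disjoint, so the vector of all $M$ estimates has Euclidean norm at most $C(M/p)^\beta\,\mathrm{TV}(f)$ for any data sequence $f$. By (2) and Lemma 5 with $r=2$,
$$\mathbb E\max_i|\widehat{\mathrm{TE}}(q_i)-\mathrm{TE}(q_i)|\le CM^\beta\sqrt{d/(np^{2\beta-1})}.$$

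By Haussler's theorem [7], for $\epsilon\le1$ the class $\mathcal Q$ has a cover of Hamming radius $\epsilon n$ and size $M\le e(V+1)(2e/\epsilon)^V\le(30/\epsilon)^V$. Estimate each policy by its nearest member of the cover. Changing treatments on a set $A$ with $|A|\le\epsilon n$ changes $\mathrm{TE}$ by at most $\frac1n\sum_{j\in A}L_j\le\sqrt{\beta d\epsilon}$.

Taking $\epsilon=30(np^{2\beta-1})^{-1/(2\beta V+1)}$ proves the claim. If this value exceeds $1$, the zero estimator suffices. ∎

*Proof of Theorem 4(b).* Draw $\omega$ uniformly from $\{0,\dots,b-1\}^m\setminus\{0\}$, and let $\chi_j=\cos(2\pi\langle\omega,X_j\rangle/b)$. Then $\sum_j\chi_j=0$ and $\sum_j\chi_j^2\ge n/2$. By Parseval's identity,
$$\mathbb E_\omega\langle\chi,y\rangle^2\le2\|y\|_2^2\qquad\text{for all }y\in\mathbb R^n.\tag{6}$$
Following Barron [1], write the cosine as a mixture of threshold rules:
$$\chi_j=1-\int_0^{mb^2}\frac{2\pi}b\sin\Big(\frac{2\pi u}b\Big)\,\mathbb I(\langle\omega,X_j\rangle>u)\,du .$$
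The mixing measure has total variation $4mb$. Taking the inner product with $\chi$ shows that some $q^*\in\mathcal Q$ has $|\langle\chi,q^*\rangle|\ge n/(8mb)$.

Independently for each $i$, draw a uniform pair $(J_i,J_i')\in[n]^2$ and a sign $\xi_i$ with mean $\chi_{J_i}\chi_{J_i'}/10$. Set $Y_i(z)=\xi_iz_{J_i}z_{J_i'}/25$. Since $\mathbb EL_j^2\le6/625$, this model lies in $\mathcal M$ with probability at least $0.99$.

Sauer's lemma gives $|\mathcal Q|\le(n+1)^{m+1}$. By Hoeffding's inequality, with probability at least $0.99$,
$$\max_{q\in\mathcal Q}\Big|\mathrm{TE}(q)-\frac{\langle\chi,q\rangle^2}{250\,n^2}\Big|\le C\sqrt{\frac{m\log n}n}.\tag{7}$$

Compare this model with the null model in which all signs are uniform. Refine the rollout as in Step 2 above, and continue it until everyone is treated. At step $t$, exactly $2t-1$ ordered pairs become covered, so $(2t-1)/n$ signs are revealed in expectation.

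If $j_t$ is the individual treated at step $t$, each of these signs has conditional mean
$$\mu_t=\frac{\chi_{j_t}\langle\chi,y_t\rangle}{10(2t-1)},\qquad y_t=e_{j_t}+2\sum_{t'<t}e_{j_{t'}} .$$
The divergence from a uniform sign to this sign is $-\frac12\log(1-\mu_t^2)\le\mu_t^2$. Under the null law the transcript is independent of $\omega$, so (6) gives $\mathbb E_\omega\mu_t^2\le0.04/(2t-1)$.

By the chain rule, the divergence from the null to the alternative joint law of $\omega$ and the transcript is at most $0.04$. Pinsker's inequality bounds their total variation distance by $0.15$.

Under the null law, (6) and Markov's inequality give $\langle\chi,\hat q\rangle^2\le200n$ with probability at least $0.99$. Under the alternative, this bound, (7) and membership in $\mathcal M$ therefore hold together with probability at least $0.8$. On that event,
$$\mathrm{Reg}\ge\frac1{250}\Big(\frac1{64m^2b^2}-\frac{200}n\Big)-2C\sqrt{\frac{m\log n}n}.$$
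Since $b^{-2}=n^{-2/m}$ and $m\ge5$, the first term dominates for large $b$. ∎
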